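# How Much is Lost When Changes in Active Constraints Go Undetected? Sharp Exponents for Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Real-time optimization schemes often hold the nominally active constraints active instead of detecting which of them should be released. For a parametric variation of size $\eta$, the resulting loss has been claimed to be $O(\eta^2)$ whenever the solution is unique and the active gradients are independent. This fails already for convex quadratic data in two inputs. We determine the correct order, along any fixed direction of variation, for smooth families of convex programs with analytic nominal data, independent active gradients and a unique nominal solution. A feasible $O(\eta)$ input correction that holds the strictly active constraints loses either $O(\eta^2)$ or $\Theta(\eta^{N/(N-1)})$, for an explicit even integer $N\ge4$. For polynomial data of even degree $d$ with $m$ marginally active constraints, the worst order corresponds to $N=d^{m+1}$, whatever the number of inputs. If the inputs are re-optimized exactly and any $k<m$ changes can be detected, it corresponds to $N=d^{m-k}$. If the $k$ monitored constraints must be selected in advance, even optimally, it corresponds to $N=d^{m-\lfloor k/2\rfloor}$. Examples attain all three orders.

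Keywords: Real-time optimization; parametric convex programs; marginally active constraints; active-set detection; optimality loss; error bounds.

## 1. INTRODUCTION

A common way of operating an uncertain plant is to compute a nominal optimum and then hold its active constraints by feedback. Meeting the constraints removes the dominant part of the optimality loss (Chachuat et al. [2008]). Following changes in the active set requires more, for instance switching logic (Krishnamoorthy and Skogestad [2020]). Designers of real-time optimization (RTO) schemes therefore need to know what this extra effort gains.

Deshpande et al. [2011] concluded that it gains little. They stated that, with independent active gradients and a unique solution for each $\eta$, a feasible adaptation that holds the strictly active constraints loses only $O(\eta^2)$. Their argument passes from continuity of the solution to an $O(\eta)$ estimate. That estimate is valid under second-order sufficient conditions (Jittorntrum [1984], Bonnans and Shapiro [2000]), but uniqueness does not imply it. Consider

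$$\min_{u}\ u_2^2-\eta u_1\quad\text{s.t.}\quad u_1^2-u_2\le0,\qquad -u_1\le0. \tag{1}$$

The problem is convex, its solution is always unique, and the constraint gradients are independent. Holding the two nominally active constraints forces $u=0$. For $\eta>0$, the optimum has $u_1=(\eta/4)^{1/3}$, and the loss is $3(\eta/4)^{4/3}$.

This raises two questions. Which orders of loss can occur in a convex program, and how much does partial detection help?

The first question is answered here by a formula for the order, valid for smooth convex families with analytic nominal data, independent active gradients and a bounded nominal solution set. The formula shows that a loss that is not $O(\eta^2)$ is at least of order $\eta^{4/3}$. Within this class, it also covers non-unique solutions, which Deshpande et al. left open.

The second question is answered when, in addition, the nominal solution is unique and the nominal data are polynomials of even degree at most $d$. Let $m$ be the number of active constraints with zero multiplier, and let $0\le k<m$. The worst loss along a fixed direction has order $\eta^{N/(N-1)}$, with $N$ as follows.

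| Scheme | Worst-case $N$ |
|---|---|
| Constraints held by an $O(\eta)$ input correction | $d^{m+1}$ |
| Exact re-optimization, no detection ($m\ge1$) | $d^{m}$ |
| Exact re-optimization, best $k$ constraints selected in advance for monitoring | $d^{m-\lfloor k/2\rfloor}$ |
| Exact re-optimization, any $k$ changes detected | $d^{m-k}$ |

Thus two detectors placed in advance are worth one that can be placed after the variation is known. For large $m$, the loss can be almost of first order even if all constraints but one are monitored.

The closest earlier results are Hölder error bounds. Wang and Pang [1994] obtained exponents $2^{-s}$ for convex quadratic systems, where $s$ is a degree of singularity. Sturm [2000] did the same for matrix inequalities, using facial reduction (Borwein and Wolkowicz [1981]). For higher degrees, the explicit bounds of Borwein et al. [2014] and Li et al. [2018] deteriorate exponentially with the number of variables. Our upper estimate follows the facial-reduction idea and combines it with a normal form of Schulz [1991]. Chains of power constraints, which underlie our examples, are familiar from this literature and from Kollár [1999]. To our knowledge, the exact directional exponent and the sharp laws for partial detection are new.

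Section 2 formulates the problem and states the lemmas. Section 3 derives the order of the loss and the upper bounds under partial detection. Section 4 constructs matching examples, and Section 5 concludes. All lemmas are proved in Appendix A.

## 2. CONVEX REAL-TIME OPTIMIZATION UNDER UNCERTAINTY

### 2.1 Problem Formulation and Assumptions

Consider the parametric program

$$\min_{u\in\mathbb R^{n_u}}\ J(u,\theta)\quad\text{s.t.}\quad G_i(u,\theta)\le0,\quad i=1,\dots,n_G, \tag{2}$$

with a solution $u^*$ at the nominal parameter $\theta_0$. The following two assumptions hold throughout.

**(A1)** For $\theta$ in a neighborhood of $\theta_0$, the functions $J$ and $G_i$ are $C^4$ in $(u,\theta)$ and convex in $u$. At $\theta=\theta_0$, they are real analytic in $u$.

**(A2)** The nominal solution set is bounded, and the gradients of the constraints active at $u^*$ are linearly independent.

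A third assumption is used only where stated.

**(A3)** The nominal solution is unique. The functions $J(\cdot,\theta_0)$ and $G_i(\cdot,\theta_0)$ are polynomials of degree at most $d$, where $d\ge2$ is even.

Let $\lambda^*$ be the multipliers at $u^*$. The active set $\mathcal A^*$ consists of the *strictly active* set $\mathcal I^*$, where $\lambda_i^*>0$, and the *marginally active* set $\mathcal J^*$, where $\lambda_i^*=0$. Put $m=|\mathcal J^*|$.

We normalize $u^*=0$ and $J(u^*,\theta_0)=0$, and write $G_0=J$. Nominal functions are written $G_i(u)$. For $i\in\{0\}\cup\mathcal A^*$, decompose

$$G_i(u)=a_i^Tu+F_i(u),\qquad a_i=\nabla G_i(0).$$

Each $F_i$ is convex and nonnegative. The optimality conditions read

$$a_0+\sum_{i\in\mathcal I^*}\lambda_i^*a_i=0. \tag{3}$$

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem and on the direction of variation.

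### 2.2 Higher-Order Critical Cones

Let $\omega_i(v)\in\{2,4,6,\dots,\infty\}$ be the order of vanishing of $t\mapsto F_i(tv)$ at $t=0$. The first lemma is essentially due to Schulz [1991].

*Lemma 1.* (Normal form). For each $i$, there are linear coordinates $x_1,\dots,x_{n_u}$ and exponents $e_l\in\{2,4,\dots,\infty\}$ such that $\omega_i(v)=\min\{e_l:x_l(v)\ne0\}$ for $v\neq0$ and, near $u=0$,

$$\kappa\sum_{e_l<\infty}|x_l(u)|^{e_l}\le F_i(u)\le C\sum_{e_l<\infty}|x_l(u)|^{e_l}.$$

*Definition 2.* (Cones and levels). With $i$ ranging over $\{0\}\cup\mathcal A^*$, put

$$\begin{aligned}
T_1&=\{v:\ a_i^Tv\le0\ \text{for all } i\},\\
T_N&=\{v\in T_1:\ \nu_i\,\omega_i(v)>N\ \text{for all } i \text{ with }\nu_i<N\},\quad N\ge2,
\end{aligned}\tag{4}$$

where the *level* $\nu_i$ is the least $N$ such that $a_i^Tv=0$ on all of $T_N$. For $c\in\mathbb R^{n_u}$, put

$$N(c)=\min\{N:\ c^Tv\le0\ \text{on } T_N\}. \tag{5}$$

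The minimum of an empty set is $\infty$.

The recursion is well defined, since $T_1,\dots,T_{N-1}$ determine the levels below $N$. As $\omega_i\ge2$, the restriction $\nu_i<N$ can afterwards be dropped from (4). By Lemma 1, the $T_N$ form a decreasing sequence of polyhedral cones that is eventually equal to some cone $T_\infty$. By (3), $\nu_i=1$ for $i\in\{0\}\cup\mathcal I^*$.

These cones describe the nearly optimal sets

$$K_\varepsilon=\{w:\ G_0(w)\le\varepsilon,\ \ G_i(w)\le0\ \text{for } i\in\mathcal A^*\}.$$

*Lemma 3.* (Extent of the nearly optimal sets). Let $\mathcal B$ be any sufficiently small ball centered at $0$.

(a) If $N(c)\le N<\infty$, then $c^Tw\le C\varepsilon^{1/N}$ for all $0\le\varepsilon\le1$ and $w\in K_\varepsilon\cap\mathcal B$.

(b) If $2\le N(c)<\infty$, then for every small $\varepsilon>0$ some $w\in K_\varepsilon\cap\mathcal B$ satisfies $c^Tw\ge\kappa\varepsilon^{1/N(c)}$.

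(c) If $N(c)=\infty$, then some $w\in K_0\cap\mathcal B$ satisfies $c^Tw>0$.

For polynomial data of degree at most $d$, the intervals $(d^{p-1},d^p]$, $p=1,2,\dots$, are called *bands*.

*Lemma 4.* (Factorization). If $2\le N(c)<\infty$, then $N(c)$ is a product of at most $m+1$ finite values of the functions $\omega_i$. In particular, it is even. If, moreover, the nominal functions are polynomials of degree at most $d$, then $N(c)\le d^{m+1}$, and each band with $d^p<N(c)$ contains the level of a marginally active constraint.

For $\mathcal S\subseteq\mathcal J^*$, a superscript $\mathcal S$ refers to the relaxed problem that retains only the constraints $\mathcal I^*\cup\mathcal S$. Lemmas 3 and 4 apply to it, because their proofs use neither boundedness nor uniqueness of the solution set.

*Lemma 5.* (Removal of constraints). We have $\nu_i^{\mathcal S}\ge\nu_i$ for every retained index $i$, and $N^{\mathcal S}(c)\ge N(c)$. If $\mathcal S=\mathcal J^*\setminus\{j\}$, then $\nu_i^{\mathcal S}=\nu_i$ whenever $\nu_i<\nu_j$.

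### 2.3 Parametric Variations and Optimality Loss

Fix a unit vector $\xi$ and let $\theta=\theta_0+\eta\xi$. We write $G_i(u,\eta)$ for the perturbed functions. Results are stated for $\eta\downarrow0$, as negative $\eta$ corresponds to the direction $-\xi$. Define

$$L=G_0+\sum_{i\in\mathcal I^*}\lambda_i^*G_i,\qquad b=\partial_\eta L(0,0),\qquad c=-\nabla_u\partial_\eta L(0,0). \tag{6}$$

From now on, $c$ denotes this vector unless stated otherwise.

*Lemma 6.* (Reduction to a linear perturbation).

(a) For a small ball $\mathcal B$ centered at $0$ and small $\eta$, there are maps $\Phi_\eta$ on $\mathcal B$ such that $\Phi_\eta(w)=w+O(\eta)$ and $G_i(\Phi_\eta(w),\eta)=G_i(w)$ for $i\in\mathcal A^*$. Their images contain a fixed neighborhood of $0$. Uniformly over those $w\in\mathcal B$ with $G_i(w)\le0$ for $i\in\mathcal I^*$, we have $G_0(w)\ge0$ and

$$G_0(\Phi_\eta(w),\eta)=b\eta+G_0(w)-\eta\,c^Tw+O\big(\eta\sqrt{G_0(w)}+\eta^2\big). \tag{7}$$

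(b) For small $\eta$, perturbed solutions $\tilde u$ exist and are uniformly bounded. If the nominal solution is unique, they tend to $0$ and keep $\mathcal I^*$ active.

*Definition 7.* (Losses). The *optimality loss* of feasible inputs $u$ is

$$\delta J(u)=G_0(u,\eta)-G_0(\tilde u,\eta).$$

A *plain adaptation* is a family of feasible inputs $\hat u(\eta)=O(\eta)$ that keep $\mathcal I^*$ active. For a set $\mathcal H\subseteq\mathcal J^*$ of held constraints, put

$$\delta J_{\mathcal H}=\inf\{\delta J(u):\ u\text{ feasible},\ G_i(u,\eta)=0\text{ for } i\in\mathcal I^*\cup\mathcal H\}. \tag{8}$$

All six strategies of Deshpande et al. [2011] are plain adaptations. The quantity $\delta J_{\mathcal H}$ is the loss of an ideal scheme that holds $\mathcal I^*\cup\mathcal H$, monitors the other constraints perfectly, and re-optimizes exactly. No scheme that holds these constraints can do better.

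The inputs $\Phi_\eta(0)$ form a plain adaptation that holds all of $\mathcal A^*$. Hence, for every $\mathcal H$,

$$0\le\delta J_{\mathcal H}\le\delta J(\Phi_\eta(0)). \tag{9}$$

## 3. OPTIMALITY LOSS WHEN NOMINAL CONSTRAINTS ARE HELD

Write $\gamma(N)=N/(N-1)$, which decreases from $\gamma(2)=2$ toward $1$.

### 3.1 Optimality Loss with Plain Adaptation

*Theorem 8.* Assume (A1) and (A2), and let $N=N(c)$. Every plain adaptation satisfies

$$\delta J(\hat u)=\begin{cases}O(\eta^2),&N\le2,\\ \Theta(\eta^{\gamma(N)}),&N=4,6,8,\dots,\\ \Theta(\eta),&N=\infty.\end{cases}$$

These cases are exhaustive. The last one does not occur if the nominal solution is unique.

Proof: Since $\hat u$ keeps $\mathcal I^*$ active and $\nabla_uL(0,0)=0$,

$$G_0(\hat u,\eta)=L(\hat u,\eta)=b\eta+O(\eta^2). \tag{10}$$

Let $w\in\mathcal B$ satisfy the nominal constraints in $\mathcal A^*$, and put

$$\Delta(w)=G_0(\hat u,\eta)-G_0(\Phi_\eta(w),\eta).$$

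Equations (7) and (10), together with Young's inequality, give

$$\eta c^Tw-2G_0(w)-C\eta^2\ \le\ \Delta(w)\ \le\ \eta c^Tw-\tfrac12G_0(w)+C\eta^2. \tag{11}$$

*Upper bounds.* By Lemma 6, there is a fixed $t\in(0,1]$ such that the feasible point $\hat u+t(\tilde u-\hat u)$ equals $\Phi_\eta(w)$ for such a $w$. Convexity yields $t\,\delta J(\hat u)\le\Delta(w)$, which is $O(\eta)$ by (11).

If $N$ is finite, put $N'=\max\{N,2\}$ and $\varepsilon=G_0(w)$. We may assume $\varepsilon\le1$ by taking $\mathcal B$ small. Lemma 3(a) gives

$$\Delta(w)\le C\eta\,\varepsilon^{1/N'}-\tfrac12\varepsilon+C\eta^2\le C\eta^{\gamma(N')}.$$

*Lower bounds.* For small $\mathcal B$ and $\eta$, the point $\Phi_\eta(w)$ also satisfies the nominally inactive constraints. Hence $\delta J(\hat u)\ge\Delta(w)$.

If $4\le N<\infty$, take $w$ and $\kappa$ from Lemma 3(b), with $\varepsilon=(\kappa\eta/4)^{\gamma(N)}$. Then $\Delta(w)\ge2\varepsilon-C\eta^2$, and the first term dominates because $\gamma(N)<2$.

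If $N=\infty$, take $w$ from Lemma 3(c). Then $\Delta(w)\ge\eta c^Tw-C\eta^2$, and $w$ is a second nominal solution.

Finally, Lemma 4 shows that no other value of $N$ occurs. $\square$

**Remark:** The cone $T_1$ is the usual critical cone, and the second-order sufficient condition implies $T_2=\{0\}$. Theorem 8 then returns the $O(\eta^2)$ estimate. In general, that estimate holds in the direction $\xi$ if and only if $c^Tv\le0$ on $T_2$.

Combining Theorem 8 with Lemma 4 gives a bound that involves neither $n_u$ nor $|\mathcal I^*|$.

*Corollary 9.* Under (A1)–(A3), a plain adaptation loses either $O(\eta^2)$ or $\Theta(\eta^{\gamma(N)})$, where $N\ge4$ is a product of at most $m+1$ even numbers not exceeding $d$. In particular, $\delta J(\hat u)=O(\eta^{\gamma(d^{m+1})})$.

### 3.2 Optimality Loss with Partial Detection

A large value of $N(c)$ is produced by a long chain of marginally active constraints. The next lemma will show that enough of them must then stay active, so that holding them costs nothing.

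*Lemma 10.* (Constraints that stay active). Assume (A1)–(A3), and let $N^{\mathcal S}(c)=\infty$. For all small $\eta>0$, every perturbed solution has an active constraint in $\mathcal J^*\setminus\mathcal S$.

Suppose first that the scheme may release any $k$ constraints after the variation has occurred.

*Theorem 11.* Under (A1)–(A3), for $0\le k<m$ and every direction $\xi$,

$$\min_{|\mathcal H|=m-k}\delta J_{\mathcal H}=O\big(\eta^{\gamma(d^{m-k})}\big).$$

Proof: If $N(c)\le d^{m-k}$, the claim follows from (9) and Theorem 8.

Suppose that $N(c)>d^{m-k}$. For each $\mathcal S\subseteq\mathcal J^*$ with $|\mathcal S|<m-k$, Lemma 5 gives $N^{\mathcal S}(c)>d^{|\mathcal S|+1}$. Lemma 4 then forces $N^{\mathcal S}(c)=\infty$. By Lemma 10, for small $\eta$, none of these finitely many sets contains all the constraints of $\mathcal J^*$ that are active at $\tilde u$. Hence at least $m-k$ of those constraints are active. So are the constraints $\mathcal I^*$, by Lemma 6(b). The minimum is therefore zero. $\square$

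In a control structure, the monitored constraints are usually selected before the variation is known. This halves their worst-case benefit.

*Theorem 12.* Assume (A1)–(A3), and let $0\le k<m$. There is a set $\mathcal H\subseteq\mathcal J^*$ of $m-k$ constraints, determined by the nominal problem alone, such that in every direction $\xi$

$$\delta J_{\mathcal H}=O\big(\eta^{\gamma(d^{M})}\big),\qquad M=m-\lfloor k/2\rfloor .$$

Proof: By uniqueness and Lemma 3(c), $N(c')$ is finite for every $c'\in\mathbb R^{n_u}$. If it never exceeds $d^M$, any $\mathcal H$ will do, by (9) and Theorem 8.

Otherwise, Lemma 4 places the level of a marginally active constraint in each of the first $M$ bands. Let $h$ of these bands contain the level of exactly one such constraint. Then $h+2(M-h)\le m$, so

$$h\ge2M-m\ge m-k.$$

Let $\mathcal H$ consist of $m-k$ of the constraints that are alone in these bands.

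Now fix a direction. If $N(c)\le d^M$, use (9) and Theorem 8 again. Suppose that $N(c)>d^M$. Take $j\in\mathcal H$, with band $(d^{p-1},d^p]$, and put $\mathcal S=\mathcal J^*\setminus\{j\}$.

By Lemma 5, removing $j$ leaves the levels below this band unchanged and does not decrease those above it. The band thus contains no level of the relaxed problem. Since $N^{\mathcal S}(c)\ge N(c)>d^p$, Lemma 4 forces $N^{\mathcal S}(c)=\infty$. By Lemma 10, constraint $j$ is active at $\tilde u$ for small $\eta$.

This holds for every $j\in\mathcal H$. Together with Lemma 6(b), it gives $\delta J_{\mathcal H}=0$. $\square$

## 4. EXAMPLES THAT ATTAIN THE BOUNDS

Problem (1) illustrates Definition 2. Its cones are

$$T_1=\mathbb R^2_+,\qquad T_2=T_3=\mathbb R_+\times\{0\},\qquad T_4=\{0\},$$

and its constraints have levels $2$ and $4$. With $c=(1,0)^T$, we obtain $N(c)=4$, in agreement with the loss $3(\eta/4)^{4/3}$. Extending this example shows that none of the bounds can be improved.

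*Theorem 13.* Let $d\ge2$ be even and $m\ge0$. Each statement below holds for some problem that satisfies (A1)–(A3), has exactly $m$ marginally active constraints, and has a unique solution for every $\theta$. The parameters enter only the linear term of the cost.

(a) Given a product $N\ge4$ of at most $m+1$ even numbers not exceeding $d$, every plain adaptation loses $\Theta(\eta^{\gamma(N)})$ in some fixed direction.

(b) Given $0\le k<m$, there is a direction in which $\min_{|\mathcal H|=m-k}\delta J_{\mathcal H}=\kappa\,\eta^{\gamma(d^{m-k})}$.

(c) Given $0\le k<m$, every $\mathcal H$ with $|\mathcal H|=m-k$ satisfies $\delta J_{\mathcal H}\ge\kappa\,\eta^{\gamma(d^{m-\lfloor k/2\rfloor})}$ in one of two fixed directions.

The proof occupies the rest of this section.

### 4.1 Cascade Problems

Split the inputs into blocks $x_0,\dots,x_R$. With $\theta_0=0$, consider

$$\begin{aligned}
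\min\quad&Q_{R+1}(x_R)-\theta^Tx_0\\
\text{s.t.}\quad&Q_{p,i}(x_{p-1})\le x_{p,i},\qquad p=1,\dots,R,\quad i=1,\dots,\dim x_p,\\
&Bx_0\ge0.
\end{aligned}\tag{12}$$

Each $Q$ with first index $p$ is a strictly convex homogeneous polynomial of even degree $e_p\in[2,d]$. The second index is omitted for scalar blocks. The matrix $B$ has independent rows, possibly none. Put $N=e_1\cdots e_{R+1}$.

*Nominal solution.* The $Q$'s are positive away from $0$, so the only nominal solution is $0$. All constraints are active there, with independent gradients. All multipliers vanish because the cost gradient does.

*Existence and uniqueness.* Feasibility implies $|x_p|\ge\kappa|x_{p-1}|^{e_p}$, and thus $Q_{R+1}(x_R)\ge\kappa|x_0|^N$. Hence the feasible sublevel sets of the cost are compact for every $\theta$.

Suppose that two solutions differ, and let $x_p$ be the last block in which they do. Their midpoint is also a solution. If $p=R$, this contradicts the strict convexity of $Q_{R+1}$. If $p<R$, all constraints $Q_{p+1,i}(x_p)\le x_{p+1,i}$ are strict at the midpoint, and so $x_R\ne0$. Multiply $x_{p+1}$ by some $t$ slightly below $1$, and each later block $x_q$ by $t^{e_{p+2}\cdots e_q}$. This preserves feasibility and lowers the cost, a contradiction.

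*Scaling.* For $t>0$, the substitution

$$x_0\mapsto tx_0,\qquad x_p\mapsto t^{e_1\cdots e_p}x_p,\qquad\eta\mapsto t^{N-1}\eta$$

preserves feasibility and active sets, and multiplies the cost by $t^N$. Therefore $\delta J_{\mathcal H}=\kappa_{\mathcal H}\eta^{\gamma(N)}$ with $\kappa_{\mathcal H}\ge0$. The infimum in (8) is attained and the solution is unique, so

$$\kappa_{\mathcal H}>0\quad\text{whenever some constraint of }\mathcal H\text{ is inactive at }\tilde u. \tag{13}$$

### 4.2 Plain Adaptation

For part (a), write $N=e_1\cdots e_{R+1}$ with $R\le m$. Use scalar blocks, $Q_p(x)=x^{e_p}$, and no matrix $B$. For $\theta=\eta$, the optimal cost is

$$\min_{x_0}\,(x_0^N-\eta x_0)=-(N-1)(\eta/N)^{\gamma(N)}.$$

Inputs of size $O(\eta)$ have cost $O(\eta^2)$, so their loss is $\Theta(\eta^{\gamma(N)})$. If $R<m$, add $m-R$ separate inputs $w_l\ge0$, each with cost $w_l^2$.

### 4.3 Detection of Any $k$ Changes

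For part (b), take $x_0\in\mathbb R^{k+1}$, $B=I$ and $R=m-k-1$. Let the other blocks be scalar, and let every $Q_p$ be the $d$-th power of the Euclidean norm. There are $m$ constraints, and $N=d^{m-k}$.

Let $\xi$ be a positive multiple of $(1,\dots,1)^T$. The optimal cost is negative, so $\tilde x_0\neq0$. By symmetry and uniqueness, all entries of $\tilde x_0$ are equal, hence positive. Thus $k+1$ constraints are inactive. Every $\mathcal H$ of size $m-k$ contains one of them, and (13) applies.

### 4.4 Detectors Placed in Advance

For part (c), put

$$s=\lceil k/2\rceil,\qquad R=m-\lfloor k/2\rfloor-1.$$

Then $s\le R$, because $k<m$. Let $x_p=(y_p,z_p)$ for $p\le s$, and let $x_p=y_p$ be scalar for $p>s$. With $q(y,z)=y^2+\tfrac14(z-y/2)^2$, define

$$\begin{aligned}
&Q_{p,1}=q(y,z)^{d/2},\qquad Q_{p,2}=q(z,y)^{d/2},&&1\le p\le s,\\
&Q_{s+1}=\big[\tfrac43(y^2-yz+z^2)\big]^{d/2}=\big[y^2+\tfrac43(z-y/2)^2\big]^{d/2},\\
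&Q_p=y^d,&&p>s+1.
\end{aligned}$$

Impose $y_0+z_0\ge0$ if $k$ is even, and use no matrix $B$ if $k$ is odd. In either case there are $m$ constraints, and $N=d^{m-\lfloor k/2\rfloor}$.

Take $\theta=(\eta,0)^T$. Feasibility implies $y_p\ge y_{p-1}^d$, so the cost is at least $y_0^N-\eta y_0$. The minimum of this lower bound is attained at

$$y_0=(\eta/N)^{1/(N-1)},\qquad y_p=y_{p-1}^d,\qquad z_p=y_p/2.$$

This point is feasible, because $y_0+z_0>0$ and

$$Q_{p,2}(x_{p-1})=(5/8)^d\,y_p<y_p/2=z_p,\qquad1\le p\le s.$$

It is therefore the solution. The $s$ constraints with second index $2$ are inactive there, and so is $y_0+z_0\ge0$ when present.

By symmetry, $\theta=(0,\eta)^T$ makes the $s$ constraints with second index $1$ inactive. Altogether, $k+1$ different constraints are inactive in at least one of the two directions. Every $\mathcal H$ of size $m-k$ contains one of them, and (13) completes the proof of Theorem 13. $\square$

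**Remark:** Without convexity, strictly active constraints also matter. Let $\sigma_p=u_{p+1}-u_p^d$ for $1\le p<n$, and minimize $u_n^d+\sum_p\sigma_p-\eta u_1$ subject to $\sigma_p\ge0$ and $u_1\ge0$. Only the last constraint is marginally active. The problem reduces to minimizing $u_1^{d^n}-\eta u_1$, so holding the nominal active set loses $\Theta(\eta^{\gamma(d^n)})$.

Analyticity is needed as well. Let $f$ be a smooth convex function equal to $e^{-1/u}$ for small $u>0$, and minimize $f(u)-\eta u$ over $u\ge0$. The trial point $u=1/(2\ln(1/\eta))$ shows that holding $u=0$ loses at least $\eta/(2\ln(1/\eta))-\eta^2$. No exponent above $1$ is then valid.

## 5. CONCLUSIONS

Uniqueness of the solution and independence of the active gradients do not make detection unimportant, even in convex programs. Under (A1) and (A2), the integer $N(c)$ decides whether plain adaptation loses $O(\eta^2)$, and gives the exact order when it does not.

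Under (A3), the worst case depends only on the degree and on the number of marginally active constraints. Exact re-optimization removes one factor $d$ from the worst-case $N$. Each further factor requires one detectable change, or two detectors if they are placed in advance.

These results are asymptotic along a fixed direction, and their constants are not claimed to be uniform over directions. Losses larger than $O(\eta^2)$ occur only where the second-order sufficient condition fails. Sharp laws for partial detection in nonconvex polynomial programs are not obtained here.

## Appendix A. PROOFS OF THE LEMMAS

**Proof of Lemma 1:** We drop the index $i$.

Step 1: (Coordinates and upper bound). Convexity gives

$$0\le F(t(v+v'))\le\tfrac12F(2tv)+\tfrac12F(2tv').$$

Hence the sets $W_e=\{v:\omega(v)\ge e\}$ form a decreasing chain of subspaces, eventually equal to $W_\infty$. Choose a basis $v_l$ adapted to this chain, with coordinates $x_l$, and put $e_l=\omega(v_l)$. This gives the formula for $\omega$.

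The upper bound follows from $F(u)\le n_u^{-1}\sum_lF(n_ux_lv_l)$. Terms with $e_l=\infty$ vanish by analyticity.

Step 2: (Lower bound). Write $u=u'+u''$, where $u''\in W_\infty$ and $u'$ lies in the span of the other basis vectors. Since $F(-u'')=0$, convexity gives $F(u)\ge2F(u'/2)$. We may therefore assume that all $e_l$ are finite.

Put $D_tx=(t^{1/e_l}x_l)_l$ for $t>0$. Expand $F(D_tx)$ using the Taylor polynomial of $F$ of degree $\max_le_l$. The remainder is $o(t)$ as $t\downarrow0$, uniformly for bounded $x$. By Step 1, $F(D_tx)=O(t)$, so all powers of $t$ below the first have zero coefficients. Thus $F(D_tx)/t$ converges locally uniformly to a convex polynomial $P\ge0$ with $P(D_tx)=tP(x)$.

Suppose that $P(x)=0$ for some $x\neq0$. Let $e=\omega(x)$, and let $v\ne0$ be the part of $x$ with $e_l=e$. For $t\ge1$, the point $t^{-1/e}D_tx$ lies between $0$ and $D_tx$, so $P$ vanishes there. Letting $t\to\infty$ gives $P(v)=0$. However, $\omega(v)=e$ implies

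$$P(v)=\lim_{t\downarrow0}F(t^{1/e}v)/t>0.$$

Hence $P$ has a positive minimum on $\{\sum_l|x_l|^{e_l}=1\}$, and uniform convergence gives the lower bound. $\square$

**Proof of Lemma 3:** We use the theorem of Hoffman [1952]: the distance to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the largest violation.

(a) We show by induction on $N$ that

$$\operatorname{dist}(w,T_N)\le C\varepsilon^{1/N},\qquad w\in K_\varepsilon\cap\mathcal B. \tag{A.1}$$

The cone $T_N$ is defined by the inequalities $a_i^Tv\le0$ and by equations $x_l(v)=0$. There is one equation for each coordinate of each $F_i$ with $\nu_ie_l\le N$.

The inequalities are violated by at most $\varepsilon$, since $a_i^Tw\le G_i(w)\le\varepsilon$. For each equation, we have $\nu_i<N$, and $a_i^Tv$ vanishes on $T_{\nu_i}$. The induction hypothesis gives $|a_i^Tw|\le C\varepsilon^{1/\nu_i}$, and hence

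$$F_i(w)\le\varepsilon-a_i^Tw\le C\varepsilon^{1/\nu_i}.$$

By Lemma 1, $|x_l(w)|\le C\varepsilon^{1/(\nu_ie_l)}\le C\varepsilon^{1/N}$. Hoffman's theorem yields (A.1), including the case $N=1$, which has no equations. Part (a) follows because $c^Tv\le0$ on $T_N$.

(b) Let $N=N(c)$. By linear independence, choose $v_1$ with $a_i^Tv_1<0$ for all $i\in\mathcal A^*$. For $2\le j\le N$, choose $v_j$ in the relative interior of $T_{j-1}$. By the minimality of $N$, we can arrange that $c^Tv_N>0$.

A linear form that is nonpositive on a convex cone, and does not vanish identically there, is negative on its relative interior. Therefore

$$a_i^Tv_j<0\ \ (j\le\nu_i,\ i\in\mathcal A^*),\qquad a_i^Tv_j=0\ \ (j>\nu_i,\ i\in\{0\}\cup\mathcal A^*).$$

For small $\delta>0$ and $0<\varepsilon\le1$, put

$$w=\delta\sum_{j=1}^N\varepsilon^{1/j}v_j,\qquad\mu_i=\min\{\nu_i,N\}.$$

Then $a_i^Tw\le-\kappa\delta\varepsilon^{1/\mu_i}$ for $i\in\mathcal A^*$, and $a_0^Tw\le C\delta\varepsilon$. We claim that, for all $i$ and with $C$ independent of $\delta$,

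$$F_i(w)\le C\delta^2\varepsilon^{1/\mu_i}.$$

If $\nu_i\ge N$, this follows from $F_i(w)\le C|w|^2$. If $\nu_i<N$, each coordinate $x_l$ of $F_i$ with finite exponent vanishes on $T_{\nu_ie_l}$, and hence on every $v_j$ with $j>\nu_ie_l$. Thus $|x_l(w)|\le C\delta\varepsilon^{1/(\nu_ie_l)}$, and Lemma 1 proves the claim.

A fixed small $\delta$ now ensures that $w\in K_\varepsilon\cap\mathcal B$. Moreover, $c^Tw=\delta\varepsilon^{1/N}(c^Tv_N+o(1))$ as $\varepsilon\downarrow0$.

(c) Choose $v$ in the relative interior of $T_\infty$ with $c^Tv>0$. If $\nu_i<\infty$, then $a_i^Tv=0$ and $\omega_i(v)=\infty$, so $G_i(\delta v)=0$. This includes $i=0$. If $\nu_i=\infty$, then $a_i^Tv<0$, so $G_i(\delta v)<0$ for small $\delta>0$. Take $w=\delta v$. $\square$

**Proof of Lemma 4:** Call $N\ge2$ a *jump* if $T_N\neq T_{N-1}$. At a jump, any $v\in T_{N-1}\setminus T_N$ satisfies $N=\nu_i\omega_i(v)$ for some $i$. If $\nu_i>1$, then $i\in\mathcal J^*$, and $\nu_i$ is itself a smaller jump.

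Starting from the jump $N(c)$ and repeating this step gives $N(c)=e_0e_1\cdots e_r$, where each factor is a finite value of some $\omega_i$. The $r$ proper partial products $e_0,\ e_0e_1,\ \dots,\ e_0\cdots e_{r-1}$ are levels of marginally active constraints. They are distinct, so $r\le m$.

For polynomials of degree at most $d$, each factor is at most $d$, so $N(c)\le d^{m+1}$. If $d^p<N(c)$, the first partial product exceeding $d^{p-1}$ is at most $d^p$. It is thus a proper partial product, and gives the required level. $\square$

**Proof of Lemma 5:** Clearly $T_1^{\mathcal S}\supseteq T_1$. Suppose that this inclusion holds for all indices below $N$. Then $\nu_i^{\mathcal S}<N$ implies $\nu_i\le\nu_i^{\mathcal S}$, and (4) gives $T_N^{\mathcal S}\supseteq T_N$. The inclusion therefore holds for all $N$, which proves both inequalities.

Now let $\mathcal S=\mathcal J^*\setminus\{j\}$ and $N<\nu_j$. Assume inductively that the levels below $N$ agree in the two problems. Then

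$$T_N=T_N^{\mathcal S}\cap\{v:a_j^Tv\le0\}.$$

Since $N<\nu_j$, some $v\in T_N$ has $a_j^Tv<0$. For any $v'\in T_N^{\mathcal S}$, we have $v+tv'\in T_N$ for small $t>0$. The two cones thus have the same linear span, and the levels equal to $N$ agree as well. $\square$

**Proof of Lemma 6:**

Step 1: (The maps). Complete the functions $G_i(\cdot,\eta)$, $i\in\mathcal A^*$, with fixed linear functions to local coordinates $\Psi_\eta$. Put $\Phi_\eta=\Psi_\eta^{-1}\circ\Psi_0$. The inverse function theorem with parameters gives the stated mapping properties.

Step 2: (The expansion). We use the inequality of Glaeser [1963]. If $0\le\varphi\le C$ and $|\varphi''|\le C$ on a fixed interval around $0$, then $|\varphi'(0)|\le C'\sqrt{\varphi(0)}$. It follows by evaluating $0\le\varphi(0)+t\varphi'(0)+Ct^2/2$ at a small multiple of $\pm\sqrt{\varphi(0)}$, the case $\varphi(0)=0$ being immediate.

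The function $f=L(\cdot,0)$ is convex, and by (3) it has minimum $f(0)=0$. Hence $|\nabla f|\le C\sqrt f$ on $\mathcal B$.

Next, $\varphi(t,\eta)=w^T\nabla_u^2L(tw,\eta)w$ is nonnegative for both signs of $\eta$, by (A1). Therefore $|\partial_\eta\varphi(t,0)|\le C\sqrt{\varphi(t,0)}$, uniformly for $t\in[0,1]$ and $w\in\mathcal B$. Since $f(w)=\int_0^1(1-t)\varphi(t,0)\,dt$, Taylor's formula and the Cauchy–Schwarz inequality give

$$|\partial_\eta L(w,0)-b+c^Tw|=\Big|\int_0^1(1-t)\,\partial_\eta\varphi(t,0)\,dt\Big|\le C\sqrt{f(w)}.$$

Expanding $L$ around $(w,0)$ now yields

$$L(\Phi_\eta(w),\eta)=f(w)+b\eta-\eta c^Tw+O\big(\eta\sqrt{f(w)}+\eta^2\big).$$

Subtract

$$\sum_{i\in\mathcal I^*}\lambda_i^*G_i(\Phi_\eta(w),\eta)=\sum_{i\in\mathcal I^*}\lambda_i^*G_i(w)=f(w)-G_0(w).$$

For the $w$ under consideration this sum is nonpositive, so $0\le f(w)\le G_0(w)$. This proves (7).

Step 3: (Perturbed solutions). Take a closed ball whose interior contains the nominal solution set, and minimize the perturbed problem within it. The feasible points $\Phi_\eta(0)$ show that every limit point of these minimizers is a nominal solution. For small $\eta$, all of them therefore lie in the interior of the ball. By convexity, they are global solutions, and there are no others.

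If the nominal solution is unique, they tend to $0$. Linear independence persists near $0$, so their multipliers exist and converge to $\lambda^*$. The constraints $\mathcal I^*$ thus remain active. $\square$

**Proof of Lemma 10:** Suppose that, along a sequence $\eta\downarrow0$, all constraints of $\mathcal J^*\setminus\mathcal S$ are inactive at a solution $\tilde u$. By Lemma 6(b), the nominally inactive constraints are eventually inactive too. Then $\tilde u$ is a local solution of the relaxed problem, and by convexity a global one.

Apply Lemma 3(c) to the relaxed problem to obtain $w$ with $G_0(w)=0$ and $c^Tw>0$. The point $\Phi_\eta(w)$ is feasible for the perturbed relaxed problem, so (7) gives

$$G_0(\tilde u,\eta)\le b\eta-\eta c^Tw+O(\eta^2).$$

On the other hand, the original problem has a unique nominal solution. Theorem 8 and (10) therefore give $G_0(\tilde u,\eta)=b\eta+o(\eta)$, a contradiction. $\square$
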